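# Universality of two layer networks on binary vectors with weights of order 1/n

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The influence combination model, now called the restricted Boltzmann machine, can approximate every distribution on $\{\pm1\}^n$. The economical constructions that are known use weights that grow without bound as the error shrinks. We determine the cost of universality when all weights are at most $c/n$ in absolute value, and find a sharp threshold at $c^*=\pi^2/(2\ln2)\approx7.12$. Above it, $(1+o(1))2^n/n$ hidden units represent exactly every distribution whose probabilities exceed a doubly exponentially small floor. This number is optimal even for unrestricted weights. Below the threshold, exponentially more than $2^n$ units are needed even for constant Kullback–Leibler error, and we compute the exponent for every $c$. We do the same for total variation, where the threshold is about $5.98$. The first part of the paper analyzes the Fourier spectrum of one hidden unit, the second constructs the machines, and the third proves matching lower bounds.

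## 1. Introduction

Consider a distribution on long binary vectors that is to be described by a two layer network. Each hidden unit multiplies the probability of a vector $x$ by a factor $1+e^{w\cdot x+\theta}$. Freund and Haussler [FH94, Section 2.5] showed that $2^n$ such factors can approximate any distribution on $n$ bits. In their proof each unit singles out one vector, which requires all of its weights to be large. We ask how small the weights can be, and how many units are then needed.

Most later work has concerned the number of units. Younes [You96] used one unit for each interaction, and Le Roux and Bengio [LB08] about one for each vector in the support. Montúfar and Ay [MA11] reduced the number to $2^{n-1}-1$. The best bound we know of is that of Montúfar and Rauh [MR17], about $2(\ln n+1)2^n/(n+1)$. It exceeds the parameter counting bound by a factor of order $\ln n$ (see the survey [Mon18]), and it too sends weights to infinity.

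The closest work on small weights is that of Bresler, Koehler and Moitra [BKM18]. They build any Markov random field exactly out of units with small weights, one Fourier coefficient at a time. Exact representation with small weights is therefore known to be possible, but their count of units is designed for interactions of bounded order. In the other direction, Martens et al. [MCPZ13] prove an exponential lower bound for an explicit distribution under a mild bound on the weights. Fourier spectra and analyticity of the activation function have also been used recently to study what networks can express [Wan26, PCJ+26, LRWW26].

We show that weights of size $7.12/n$ suffice to remove the logarithmic factor from the bound of [MR17], down to doubly exponentially small error. With weights of size $7.11/n$ the required number of units is exponentially larger, even for constant error.

The threshold can be anticipated as follows. The $2^n$ waves $\exp(i\frac\pi4 s\cdot x)$, $s\in\{\pm1\}^n$, form an orthonormal basis, in which a typical function has coefficients of total size $2^{n/2}$. A unit with weight vector $cs/n$ contains the wave indexed by $s$ with amplitude about $e^{-\pi^2n/4c}$. So about $2^{n/2}e^{\pi^2n/4c}$ units should be needed, and this equals $2^n$ at $c=c^*$.

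Section 2 states the results and analyzes a single unit. Section 3 gives the construction and Section 4 the lower bounds. A combinatorial lemma is proved in Appendix A.

## 2. The combination model with small weights

### 2.1 Notation

Let $X=\{\pm1\}^n$. We write $sx$ for the coordinatewise product, and $s^{(j)}$ for $s$ with its $j$th bit flipped. For functions on $X$, the expectation $\mathbb E$ and the norms $\|f\|_p$ refer to the uniform distribution. Norms of parameter vectors are written $|w|_p$. We put $\chi_S(x)=\prod_{j\in S}x_j$ and $\hat f(S)=\mathbb E f\chi_S$. If $f$ is symmetric, $\hat f(k)$ is its coefficient on any set of size $k$.

The divergence $D(P\|Q)=\sum_x P(x)\ln(P(x)/Q(x))$ and the binary entropy $H(\alpha)$ are in nats. Total variation distance is $\frac12\sum_x|P(x)-Q(x)|$. Throughout, $c>0$ is fixed and $n$ is large. Asymptotic notation may depend on $c$ and other fixed constants, but never on the target distribution.

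### 2.2 The model

Let $\varphi(z)=\ln(1+e^z)$. A machine with $m$ hidden units has *potential* $F$ and distribution $Q$ given by

$$F(x)=\sum_{i=1}^m\varphi(w^{(i)}\cdot x+\theta^{(i)}),\qquad Q(x)=e^{F(x)}/Z .$$

As in [FH94], the input units have no biases. We call the machine *$c$-bounded* if $|w^{(i)}|_\infty\le c/n$ for all $i$, and *weakly $c$-bounded* if $|w^{(i)}|_2\le c/\sqrt n$ for all $i$. The biases $\theta^{(i)}$ are unrestricted. In both cases $|w^{(i)}\cdot x|\le c$, so

$$|\ln(2^nQ(x))|\le 2cm. \tag{2.1}$$

### 2.3 Universality of the model

For $0\le\alpha\le1$ define

$$\Gamma(\alpha)=\min_{0\le t\le\pi/2}\Big\{\frac{\pi t}{c}-\alpha\ln\sin t-(1-\alpha)\ln\cos t\Big\}, \tag{2.2}$$

and let $\gamma(c)=\max_\alpha\Gamma(\alpha)$ and $\beta(c)=\Gamma(1/2)$.

The function $\Gamma$ is concave, and the expression in braces is convex in $t$. Let $\alpha^*=\min\{1,(1+\pi/c)/2\}$. For $\alpha=\alpha^*$ the expression is stationary at $t=\min\{\arctan(c/\pi),\pi/4\}$, and for this $t$ it is maximized by $\alpha=\alpha^*$. Hence $\gamma(c)=\Gamma(\alpha^*)$, that is,

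$$\gamma(c)=\begin{cases}\dfrac\pi c\arctan\dfrac c\pi+\dfrac12\ln\Big(1+\dfrac{\pi^2}{c^2}\Big),&c\le\pi,\\[2mm] \dfrac{\pi^2}{4c}+\dfrac{\ln2}2,&c\ge\pi.\end{cases}$$

For $\alpha=1/2$ the minimum is at $\tan2t=c/\pi$, so

$$\beta(c)=\frac\pi{2c}\arctan\frac c\pi+\frac14\ln\Big(1+\frac{\pi^2}{c^2}\Big)+\frac{\ln2}2 .$$

Both functions decrease in $c$. The first equals $\ln2$ at $c^*=\pi^2/(2\ln2)$, and the second at $c\approx5.98$.

**Theorem 2.1:** *Every strictly positive distribution $P$ on $X$ is exactly the distribution of a $c$-bounded machine whose number of hidden units is at most*

$$(1+o(1))\frac{2^n}{n}+\|\ln P\|_2\;e^{(\gamma(c)+o(1))n}.$$

Let $m_{KL}(n,c,\epsilon)$ be the least $m$ such that every distribution $P$ on $X$ satisfies $D(P\|Q)\le\epsilon$ for some $c$-bounded machine with $m$ hidden units. Define $m_{TV}(n,c,\epsilon)$ in the same way for total variation.

**Theorem 2.2:** *For every $c>0$,*

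$$\lim_{n\to\infty}\tfrac1n\ln m_{KL}(n,c,\epsilon)=\max\{\ln2,\gamma(c)\}\qquad(0<\epsilon<\ln2),$$

$$\lim_{n\to\infty}\tfrac1n\ln m_{TV}(n,c,\epsilon)=\max\{\ln2,\beta(c)\}\qquad(0<\epsilon<1).$$

*The same limits hold for weakly $c$-bounded machines.*

For any $P$ and $0<\eta\le1/2$, the distribution $P_\eta=(1-\eta)P+\eta2^{-n}$ satisfies

$$D(P\|P_\eta)\le2\eta,\qquad \|\ln P_\eta\|_\infty\le n+\ln(1/\eta). \tag{2.3}$$

So Theorem 2.1 gives the upper bound on $m_{KL}$. We also obtain the threshold.

**Corollary 2.3:** *Let $c>c^*$ and $0<\kappa<\ln2-\gamma(c)$. The least number of hidden units with which $c$-bounded machines represent exactly every $P$ with $\min P\ge\exp(-e^{\kappa n})$ is $(1+o(1))2^n/n$. With $(1+o(1))2^n/n$ units they also approximate every distribution within divergence $\exp(-e^{\kappa n})$.*

*If $c<c^*$, there is $\eta>0$ such that $(2+\eta)^n$ units do not suffice even for divergence $0.69$.*

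**Proof:** The upper bounds follow from Theorem 2.1 and (2.3). The distributions to be represented exactly contain an open set of dimension $2^n-1$, and the model is a smooth image of $\mathbb R^{m(n+1)}$. Thus $m(n+1)\ge2^n-1$, whatever the weights. The last claim follows from Theorem 2.2. ■

Unlike [MR17], we do not obtain arbitrarily small error from a fixed number of units. By (2.1) this is impossible with bounded weights: $2^{O(n)}$ units always leave a doubly exponential floor. At $c=c^*$ itself we determine the size only as $2^{n+o(n)}$.

### 2.4 The spectrum of a hidden unit

The Fourier transform of $\varphi''(z)=1/(4\cosh^2(z/2))$ is $\pi\xi/\sinh\pi\xi$. Inverting and integrating twice gives

$$\varphi(z)=\ln2+\frac z2+\int_0^\infty\frac{1-\cos\xi z}{\xi\sinh\pi\xi}\,d\xi . \tag{2.4}$$

We combine this with the identity $e^{iv\cdot x}=\prod_j(\cos v_j+ix_j\sin v_j)$. Put $a=c/(n+1)$ and $K_r(y)=\varphi^{(r)}(a(1+y_1+\dots+y_n))$. For $k+r\ge2$ we get

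$$\hat K_r(k)=-\int_0^\infty\frac{\xi^{r-1}}{\sinh\pi\xi}\cos\Big(a\xi+\frac{(k+r)\pi}2\Big)\sin^k(a\xi)\cos^{n-k}(a\xi)\,d\xi. \tag{2.5}$$

The size of this integral is governed by

$$\lambda_k=\max_{0\le t\le\pi/2}e^{-\pi t/a}\sin^kt\,\cos^{n-k}t=\Theta\big(e^{-n\Gamma(k/n)}\big). \tag{2.6}$$

We have $\lambda_0=1$, and taking $t=a$ shows that $\lambda_k=\Omega(a^k)$ uniformly in $k$. For $k\ge1$ the maximizer $t_k$ satisfies $k\cot t_k=\pi/a+(n-k)\tan t_k$. This gives first $\tan t_k\le c/\pi$ and then $k\cot t_k=O(n)$, so

$$\Omega(k/n)\le t_k\le\arctan(c/\pi). \tag{2.7}$$

Since $\lambda_{k+1}\ge\lambda_k\tan t_k$ and $\lambda_{k-1}\ge\lambda_k\cot t_k$, consecutive $\lambda_k$ differ by a factor $O(n)$. The interval $I_k=[(1-1/n)t_k,t_k]$ has length $\Omega(n^{-2})$. By concavity of the sine,

$$e^{-\pi t/a}\sin^kt\ge\tfrac14e^{-\pi t_k/a}\sin^kt_k\quad\text{and}\quad\cos t\ge\cos t_k\qquad(t\in I_k). \tag{2.8}$$

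Define $\ell_k=\hat K_1(k-1)-\hat K_1(k+1)$ for $3\le k<n$, and $\ell_n=\hat K_1(n)$.

**Lemma 2.4:** *(a) There is a constant $A$ such that $|\hat K_r(k)|\le r!\,(An)^{r+1}\lambda_k$ whenever $k+r\ge2$.*

*(b) $|\ell_k|\ge n^{-O(1)}\lambda_k$ for $3\le k\le n$.*

**Proof:** (a) For $\xi\le1$ the integrand in (2.5) has absolute value at most $a^k=O(\lambda_k)$. Let $T=\pi/(2a)$. By periodicity and (2.6),

$$e^{-\pi\xi}|\sin a\xi|^k|\cos a\xi|^{n-k}\le\lambda_ke^{-\pi\max\{0,\xi-T\}}\le\lambda_ke^{1-\xi/T}.$$

So the range $\xi\ge1$ contributes $O(\lambda_k)\int_0^\infty\xi^re^{-\xi/T}d\xi=O(r!\,T^{r+1}\lambda_k)$.

(b) Put $\omega(t)=1/\sinh(\pi t/a)$. For $k<n$, Equation (2.5) and $\sin^2+\cos^2=1$ give

$$\ell_k=-\frac1a\int_0^\infty\cos(t+k\pi/2)\sin^{k-1}t\,\cos^{n-k-1}t\;\omega(t)\,dt .$$

Thus in all cases, including $k=n$, we have $\pm a\ell_k=\int_0^\infty\sin^pt\cos^qt\,\omega(t)\,dt$, where $p$ is odd, $q\ge0$, $|p-k|\le1$ and $|q-(n-k)|\le1$. Folding the integral onto $[0,\pi/2]$ replaces $\omega(t)$ by

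$$\sum_{j\ge0}\big[\omega(j\pi+t)-\omega((j+1)\pi-t)\big]\quad\text{or}\quad\sum_{j\ge0}(-1)^j\big[\omega(j\pi+t)+\omega((j+1)\pi-t)\big],$$

according as $q$ is odd or even. As $\omega$ decreases, both sums are at least $\omega(t)-\omega(\pi-t)\ge0$. By (2.7), this difference is at least $e^{-\pi t/a}$ on $I_k$. Restricting to $I_k$ and using (2.7) and (2.8) proves the claim. ■

## 3. Constructing the machine

We begin with a machine of about $2^n/n$ units whose potential is constant, and move its parameters slightly. Where a slight move is not enough, we add units. The appropriate measure of a target function is the seminorm

$$\|f\|_*=\Big(\sum_{|S|\ge3}\hat f(S)^2/\lambda_{|S|}^2\Big)^{1/2}\le O(e^{\gamma(c)n})\,\|f\|_2 . \tag{3.1}$$

Theorem 2.1 follows by applying the next statement to $f=\ln P$.

**Theorem 3.1:** *Every $f:X\to\mathbb R$ is, up to an additive constant, the potential of a $c$-bounded machine with at most $(1+o(1))2^n/n+e^{O(\sqrt n)}(\|f\|_*+\|f\|_2)$ hidden units.*

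### 3.1 Two ways of cancelling terms

Every unit enters the potential with coefficient $+1$, so subtraction has to be simulated. The first device is a quantitative, symmetrized form of the building block of [BKM18].

**Lemma 3.2:** *Let $|S|=k\ge1$ and $b\in\mathbb R$. Up to a constant, $b\chi_S$ is the potential of a $c$-bounded machine with at most $2^k+n^{O(1)}|b|\,\lambda_k^{-1}\cos^{n-k}t_k$ units.*

**Proof:** Let $G_\tau(x)=\varphi(\tau\sum_{j\in S}x_j+\theta)$, with $\theta=0$ for even $k$ and $\theta=a$ for odd $k$. For $k\ge2$, let $p$ be the even member of $\{k,k+1\}$. By (2.4), (2.7) and (2.8),

$$|\hat G_a(S)|=\int_0^\infty\frac{\sin^p(a\xi)}{\xi\sinh\pi\xi}\,d\xi\ge n^{-O(1)}e^{-\pi t_k/a}\sin^kt_k=\frac{n^{-O(1)}\lambda_k}{\cos^{n-k}t_k}.$$

For $k=1$ the same lower bound holds, because $\hat G_a(S)\ge a/2$.

Sum $G_\tau(sx)$ over the $2^{k-1}$ sign patterns $s$ on $S$ with a prescribed product $\pm1$. The result is a constant plus $\pm2^{k-1}\hat G_\tau(S)\chi_S(x)$. Take $\lceil|b|/(2^{k-1}|\hat G_a(S)|)\rceil$ copies of this sum. Since $\hat G_0(S)=0$, a suitable sign and a suitable $\tau\in[0,a]$ give the coefficient $b$. ■

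The second device cancels a whole unit, using other units with the same weight vector.

**Lemma 3.3:** *For every positive integer $B$, the function $\sum_{l=-B^2}^{B^2}\varphi(z+l/B)$ is within $O(Be^{-B})$ of a quadratic polynomial on $|z|\le c$.*

**Proof:** Poisson summation gives $\sum_{l\in\mathbb Z}\varphi''(z+l/B)=B+O(B^2e^{-2\pi^2B})$. As $\varphi''(u)\le e^{-|u|}$, the terms with $|l|>B^2$ contribute $O(Be^{-B})$. Integrate twice. ■

### 3.2 The base machine

For $s\in X$ and $d\in\mathbb R^{n+1}$ define the unit

$$U_s(d)(x)=\varphi\Big(\sum_{j=0}^n(a+d_j)s_jx_j\Big),\qquad s_0=x_0=1 .$$

Put $h=e^{-\sqrt n}$. This unit is $c$-bounded if $|d|_\infty\le h$.

We place units at the points of a covering code. Codes were used in a similar way by Cueto, Morton and Sturmfels [CMS10] to study the dimension of the model at large weights. We need two further properties, which are proved in Appendix A.

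**Lemma 3.4:** *There is a set $C\subset X$ with the following properties.*

*(a) $2^n/n\le|C|\le(1+o(1))2^n/n$.*

*(b) The indicator of $C$ has $n^{O(1)}$ nonzero Fourier coefficients. For each nonempty $S$ among them, both $|S|$ and $n-|S|$ are $\Omega(n/\ln^2n)$.*

*(c) Every $\mu:X\to\mathbb R$ orthogonal to $1$ and $\chi_{[n]}$ can be written as $\mu=\sum_{s\in C}\sum_{j=1}^n\delta_{s,j}\mathbf 1_{s^{(j)}}$, where $\sum_j\delta_{s,j}=0$ for each $s$ and $\sum_{s,j}\delta_{s,j}^2\le n^{O(\ln n)}\sum_x\mu(x)^2$.*

Take the units $U_s(0)$, $s\in C$. Their sum has coefficient $\hat K_0(k)\sum_{s\in C}\chi_S(s)$ on a set $S$ of size $k$. For nonempty $S$ this vanishes outside the sets in (b), and on those sets it is $O(n2^n\lambda_k)$ by Lemma 2.4(a). By Lemma 3.2 and (2.7), cancelling one such coefficient takes at most

$$2^k+n^{O(1)}2^ne^{-(n-k)t_k^2/2}\le2^n\exp(-\Omega(n/\ln^6n))$$

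units. We cancel all of them. The resulting *base machine* has constant potential and $(1+o(1))2^n/n$ units.

### 3.3 Perturbing the base machine

For an array $\delta=(\delta_s)_{s\in C}$ of numbers or vectors, put $\|\delta\|=(2^n\sum_s|\delta_s|_2^2)^{1/2}$. Then $\sum_s|\delta_s|_\infty\le\|\delta\|$.

Let $r\ge1$ and $G(y)=y_{j_1}\cdots y_{j_r}K_r(y)$, where $0\le j_i\le n$ and $y_0=1$. Each $\hat G(S)$ equals $\hat K_r(k')$ for some $k'$ within $r$ of $|S|$. By Lemma 2.4(a) and the bound on ratios of consecutive $\lambda_k$, we have $|\hat G(S)|\le r!(An)^{2r+1}\lambda_{|S|}$ for $|S|\ge3$, after enlarging $A$. Parseval's identity now gives, for every array $\nu$ of numbers,

$$\Big\|\sum_{s\in C}\nu_sG(sx)\Big\|_*\le r!\,(An)^{2r+1}\|\nu\|. \tag{3.2}$$

The derivative of the base potential in a direction $\delta\in(\mathbb R^{n+1})^C$ is

$$(J\delta)(x)=\sum_{s\in C}\sum_{j=0}^n\delta_{s,j}\,s_jx_j\,K_1(sx).$$

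**Lemma 3.5:** *For every $f$ there is $\delta$ with $\|f-J\delta\|_*=0$ and $\|\delta\|\le n^{O(\ln n)}\|f\|_*$.*

**Proof:** Set $\delta_{s,0}=\chi_{[n]}(s)\hat f([n])/(|C|\ell_n)$. These entries produce the coefficient $\hat f([n])$, and they have norm at most $n^{O(1)}\|f\|_*$. Subtract their contribution from $f$. By (3.2) the remainder $g$ satisfies $\|g\|_*\le n^{O(1)}\|f\|_*$, and $\hat g([n])=0$.

Define $\mu:X\to\mathbb R$ by requiring that $\sum_x\mu(x)\chi_S(x)$ equal $-2\hat g(S)/\ell_{|S|}$ for $3\le|S|<n$, and $0$ for all other $S$. By Parseval and Lemma 2.4(b), $2^n\sum_x\mu(x)^2\le n^{O(1)}\|g\|_*^2$. Choose the entries $\delta_{s,j}$, $j\ge1$, by Lemma 3.4(c). They satisfy the required norm bound.

These entries sum to zero for each $s$, so they contribute nothing on $[n]$. On a set $S$ of size $3\le k<n$ they contribute

$$\sum_s\chi_S(s)\Big[\hat K_1(k-1)\sum_{j\in S}\delta_{s,j}+\hat K_1(k+1)\sum_{j\in[n]\setminus S}\delta_{s,j}\Big]=\ell_k\sum_s\chi_S(s)\sum_{j\in S}\delta_{s,j}.$$

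The zero sum condition also gives $\sum_{j\ge1}\delta_{s,j}\chi_S(s^{(j)})=-2\chi_S(s)\sum_{j\in S}\delta_{s,j}$. Hence the contribution is $-\frac12\ell_k\sum_x\mu(x)\chi_S(x)=\hat g(S)$. ■

**Lemma 3.6:** *Let $N_s$ be positive integers, and suppose that $|d_s|_\infty\le h$ and $|d_s+\delta_s/N_s|_\infty\le h$ for all $s\in C$. Then*

$$\Big\|\sum_{s\in C}N_s\big[U_s(d_s+\delta_s/N_s)-U_s(d_s)\big]-J\delta\Big\|_*\le n^{O(1)}h\|\delta\|.$$

**Proof:** Since $\varphi$ is analytic for $|\operatorname{Im}z|<\pi$, we may expand, with $y=sx$,

$$U_s(d)(x)=\sum_{r\ge0}\frac1{r!}\sum_{j_1,\dots,j_r}d_{j_1}\cdots d_{j_r}\;y_{j_1}\cdots y_{j_r}K_r(y).$$

In the sum to be estimated, the terms with $r=0$ cancel and those with $r=1$ give $J\delta$. For $r\ge2$, replacing $d_s$ by $d_s+\delta_s/N_s$ changes each monomial in $d$ by at most $rh^{r-1}|\delta_s|_\infty/N_s$. By (3.2), these terms have total seminorm at most

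$$\sum_{r\ge2}(n+1)^r\,rh^{r-1}(An)^{2r+1}\|\delta\|=n^{O(1)}h\|\delta\|.\qquad■$$

### 3.4 Exact representation

**Proof of Theorem 3.1:** Start with the base machine. For $i=1,2,\dots$ repeat the following steps.

1. Let $\rho_i$ be $f$ minus the current potential. Apply Lemma 3.5 to $\rho_i$ to obtain $\delta$.
2. For each $s$ with $|\delta_s|_\infty\le2^{-i}h$, replace the current base unit $U_s(d_s)$ by $U_s(d_s+\delta_s)$.
3. For every other $s$, let $N_s=\lceil2^i|\delta_s|_\infty/h\rceil$ and add $N_s$ copies of $U_s(\delta_s/N_s)$. With each copy add the $2B^2$ units that have weight vector $as$ and biases $a+l/B$, $0<|l|\le B^2$, where $B=n^2+i$.

All perturbations stay at most $h$ in size, so the machine remains $c$-bounded. The numbers $N_s$ in step 3 sum to at most $2^{i+1}\|\delta\|/h$.

By Lemma 3.3 and (3.1), each group of $2B^2$ units differs from $-U_s(0)$ by at most $e^{O(n)}Be^{-B}$ in the seminorm. Apply Lemma 3.6, taking $N_s=1$ for the points of step 2 and $d_s=0$ for those of step 3. For large $n$ and all $i$ we get

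$$\|\rho_{i+1}\|_*\le\Big(n^{O(1)}h+e^{O(n)}2^i(n^2+i)e^{-n^2-i}\Big)n^{O(\ln n)}\|\rho_i\|_*\le\tfrac14\|\rho_i\|_* .$$

As $\|\rho_1\|_*=\|f\|_*$, the total number $M$ of added units satisfies

$$M\le\sum_{i\ge1}\big(2(n^2+i)^2+1\big)\frac{2^{i+1}}h\,n^{O(\ln n)}\,4^{1-i}\|f\|_*=e^{O(\sqrt n)}\|f\|_* .$$

In particular, units are added in only finitely many rounds. The vectors $d_s$ converge, so in the limit we have a finite $c$-bounded machine whose potential $F$ satisfies $\|f-F\|_*=0$.

Thus $f-F$ has degree at most two. The base potential was constant and $\varphi$ is 1-Lipschitz. Hence each nonconstant coefficient of $f-F$ is at most $\|f\|_2+(n+1)h2^n+cM$ in absolute value. Since $\lambda_1,\lambda_2\ge n^{-O(1)}$, Lemma 3.2 supplies all of these coefficients with $n^{O(1)}(1+\|f\|_2+h2^n+M)$ further units. Finally, $n^{O(1)}h2^n=o(2^n/n)$. ■

### 3.5 Approximation in total variation

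Total variation allows us to lower the potential freely on a set of small probability. We use this freedom to remove the expensive high degree part of the target.

Fix $\eta>0$ with $1/2+\eta<\alpha^*$, and let $\Pi$ be the orthogonal projection onto degrees above $(1/2+\eta)n$. Its matrix satisfies $\sum_z\Pi(x,z)^2=2^{-n}\operatorname{rank}\Pi\le e^{-2\eta^2n}$. Given $P$, let $P'=P_{1/n}$ as in (2.3).

Suppose that $\|g\|_\infty\le b$. Let $R$ contain each point of $X$ independently with probability $1/n$, and put $u=-n(b+g)\mathbf 1_R$. Then $-2nb\le u\le0$ and

$$\Pi(g+u)(x)=\sum_z\Pi(x,z)\,(b+g(z))\,(1-n\mathbf 1_R(z)).$$

The summands are independent and have mean zero. By Hoeffding's inequality [Hoe63], the sum exceeds $be^{-\eta^2n/2}$ in absolute value with probability at most $2\exp(-e^{\eta^2n}/(2n^2))$. Also, $P'(R)\le2/n$ with probability at least $1/2$. So some $R$ satisfies both $P'(R)\le2/n$ and $\|\Pi(g+u)\|_\infty\le be^{-\eta^2n/2}$.

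Apply this first to $g=\ln(2^nP')$ with $b=n$, then to the resulting $\Pi(g+u)$, and so on. After $N=O(1)$ steps we have a function $f=\ln(2^nP')+u_1+\dots+u_N$ with $\|f\|_\infty=O(n^2)$ and $\|\Pi f\|_\infty\le e^{-\gamma(c)n}$.

The distribution proportional to $e^f$ is at least $P'$ outside a set of $P'$-probability at most $2N/n$. It is therefore within $O(1/n)$ of $P$ in total variation. Since $\Gamma$ is nondecreasing on $[0,\alpha^*]$, Equation (2.6) gives $\|f\|_*=O(n^2e^{n\Gamma(1/2+\eta)})$. Applying Theorem 3.1 and letting $\eta\to0$ proves the upper bound on $m_{TV}$ in Theorem 2.2.

## 4. Lower bounds

In this section machines are assumed only to be weakly $c$-bounded.

### 4.1 The high degree part of a unit

Fix $0<\alpha\le1$ and let $k=\lceil\alpha n\rceil$. For $v\in\mathbb R^n$, let $\sigma(v)$ be the $L^2$ norm of the part of $e^{iv\cdot x}$ of degree at least $k$. Put $\Delta=e^{-n(\Gamma(\alpha)-H(\alpha)/2)}$.

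**Lemma 4.1:** *If $|w|_2\le c/\sqrt n$, then $\sigma(\xi w)\le(c\xi/\sqrt n)^k$ for $\xi\ge0$, and*

$$\int_0^\infty\frac{\sigma(\xi w)}{\xi\sinh\pi\xi}\,d\xi=O(n\Delta).$$

*Consequently, for every $\theta$, the part of $\varphi(w\cdot x+\theta)$ of degree at least $k$ has norm $O(n\Delta)$.*

**Proof:** The number $\sigma(v)^2$ is the probability of at least $k$ successes in independent trials with success probabilities $\sin^2v_j$. It is at most $(\sum_jv_j^2)^k$. This proves the first claim, and shows that the range $\xi\le1$ contributes $e^{-\Omega(n\ln n)}$ to the integral.

Put $t=c\xi/n$ and $\bar t=\arcsin\sqrt\alpha$. The function $u\mapsto\sin^2\min\{\sqrt u,\pi/2\}$ is concave, nondecreasing, and at least $\sin^2\sqrt u$. So for $t\le\bar t$ the average of the numbers $\sin^2(\xi w_j)$ is at most $\sin^2t\le\alpha$. The relative entropy form of Hoeffding's bound [Hoe63, Theorem 1] then gives

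$$\sigma(\xi w)\le\big(e^{H(\alpha)/2}\sin^\alpha t\,\cos^{1-\alpha}t\big)^n .$$

By (2.2), $e^{-\pi\xi}\sigma(\xi w)\le\Delta$ in this range, which has length $O(n)$ in $\xi$. For $t>\bar t$, use $\sigma\le1$ together with $e^{-\pi n\bar t/c}\le\Delta$, which follows by evaluating (2.2) at $\bar t$. This bounds the integral. The last claim follows from (2.4). ■

### 4.2 Kullback–Leibler error

Take $\alpha=\alpha^*$, and let $g=\sum_{|S|=k}\pm\chi_S$ with independent random signs. For fixed $v$, the quantity $G(v)=i^{-k}\,\mathbb E[g(x)e^{iv\cdot x}]$ is a randomly signed sum of real numbers whose squares add up to at most $\sigma(v)^2$. Hence $|G(v)|>n^2\sigma(v)$ has probability at most $2e^{-n^4/2}$.

Both $G$ and $\sigma$ are $2\pi$-periodic in each coordinate and have Lipschitz constant $e^{O(n)}$. A union bound over a grid of $e^{O(n^3)}$ points shows that, with probability $1-o(1)$,

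$$|G(v)|\le n^2\sigma(v)+e^{-n^2}\qquad\text{for all }v. \tag{4.1}$$

We always have $\|g\|_1\le\|g\|_2=\binom nk^{1/2}$, and by Khintchine's inequality the mean of $\|g\|_1$ is at least $\binom nk^{1/2}/\sqrt3$. So we can fix signs for which (4.1) holds and $\|g\|_1\ge\frac14\binom nk^{1/2}\ge n^{-O(1)}e^{nH(\alpha)/2}$.

Now expand a unit by (2.4). For $\xi\ge1$ use (4.1) and Lemma 4.1. For $\xi\le1$ use $|G(\xi w)|\le2^{n/2}(c\xi/\sqrt n)^k$. We find that $|\mathbb E[g(x)\varphi(w\cdot x+\theta)]|=O(n^3\Delta)$. Every machine with $m$ units therefore satisfies

$$|\mathbb E[g\ln Q]|\,/\,\|g\|_1\le m\,n^{O(1)}e^{-\gamma(c)n}. \tag{4.2}$$

To turn $g$ into a hard distribution we use a device from the study of divergence from exponential families [Rau11]. Let $P_+$ and $P_-$ be the normalized positive and negative parts of $g$. Replacing $g$ by $-g$ if necessary, assume that the entropy of $P_+$ is at most that of $P_-$.

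Suppose that $D(P_+\|Q)\le\epsilon$. Then $Q$ gives probability at least $e^{-\epsilon}$ to the support of $P_+$. The two supports are disjoint, so $D(P_-\|Q)\ge-\ln(1-e^{-\epsilon})$. Since $\mathbb Eg=0$,

$$\frac{2\,\mathbb E[g\ln Q]}{\|g\|_1}=\sum_x(P_+(x)-P_-(x))\ln Q(x)\ge D(P_-\|Q)-D(P_+\|Q)\ge-\ln(e^\epsilon-1).$$

The right side is a positive constant when $\epsilon<\ln2$. By (4.2), $m\ge n^{-O(1)}e^{\gamma(c)n}$.

### 4.3 Total variation error

Suppose that $m$ units suffice for total variation error $\epsilon<1$. We may assume $m\le e^{O(n)}$. Put $q=1-\epsilon$, fix a power of two $p\le q^2/100$, and let $\zeta=\sqrt{qp}/4$. Let $\mathcal N$ be a smallest set of functions that approximates, within $\zeta$ in $L^2$, every function $F=\ln(2^nQ)$ arising from a machine with $m$ units. We estimate $|\mathcal N|$ in two ways.

*The set $\mathcal N$ is large.* Let $Y\subset X$ have size $p2^n$, and let $Q$ be within $\epsilon$ of the uniform distribution on $Y$. Then $\sum_{x\in Y}\min\{1/|Y|,Q(x)\}\ge q$. So at least $q|Y|/2$ points of $Y$ have $F\ge\tau$, where $\tau=\ln(q/(2p))$. By Markov's inequality, the set $\{F\ge\tau-1\}$ has density at most $2ep/q$.

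Choose $F'\in\mathcal N$ within $\zeta$ of $F$. Then $|F-F'|>1/2$ on a set of density at most $qp/4$. Hence $\{F'\ge\tau-1/2\}$ has density at most $2ep/q+qp/4\le q/8$, and yet it contains a fraction at least $q/4$ of $Y$. By Hoeffding's inequality for sampling without replacement, a given set of this density can do so for at most a fraction $e^{-q^2|Y|/32}$ of all $Y$. Therefore $\ln|\mathcal N|=\Omega(2^n)$.

*The set $\mathcal N$ is small if $m$ is.* Fix $0<\alpha<1/2$. By (2.1), the part of $F$ of degree below $k$ lies in a ball of radius $2cm$ and dimension at most $e^{nH(\alpha)}$. This ball can be covered to accuracy $\zeta/3$ by $\exp(o(2^n))$ points.

The rest of $F$ is a sum of $m$ functions, each of norm at most some $b=O(n\Delta)$. We use Maurey's sampling argument (see [Bar93]). Choosing $r$ of these functions independently at random and multiplying their sum by $m/r$ gives mean squared error at most $m^2b^2/r$. So $r=\min\{m,\lceil9m^2b^2/\zeta^2\rceil\}$ of them suffice for accuracy $\zeta/3$, where we take all of them if $r=m$.

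For each chosen unit, clip the bias to $[-n^2,n^2]$ and round all parameters to multiples of $e^{-n^2}$. A unit with $|\theta|\ge n^2$ is within $O(e^{-n^2})$ of an affine function, so these changes move its high degree part by $O(ne^{-n^2})$. There remain $e^{O(n^3)}$ possibilities for each unit. Hence $\ln|\mathcal N|\le o(2^n)+O(n^3r)$.

The two estimates give $r=\Omega(2^n/n^3)$, so

$$m=\Omega(2^n/n^3)\qquad\text{and}\qquad m\ge n^{-O(1)}2^{n/2}/\Delta\ge n^{-O(1)}e^{n\Gamma(\alpha)}.$$

Letting $\alpha\to1/2$ proves the lower bound on $m_{TV}$. By Pinsker's inequality, $m_{KL}(n,c,\epsilon)\ge m_{TV}(n,c,\sqrt{\epsilon/2})=\Omega(2^n/n^3)$. Together with Section 4.2, this completes the proof of Theorem 2.2. ■

## Appendix A. A locally connected covering with few Fourier coefficients

We prove Lemma 3.4, identifying $X$ with $\mathbb F_2^n$. We use the theorem of Kabatiansky and Panchenko [KP88]: as $N\to\infty$, the cube $\mathbb F_2^N$ can be covered by $(1+o(1))2^N/(N+1)$ Hamming balls of radius one. The idea of connecting such a covering through a thin layer of the cube comes from Griggs [Gri19]. We need in addition short connecting paths and control of the spectrum.

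**The set.** Let $2^r$ be the largest power of two not exceeding $n/\ln n$, and put $L=\lfloor n/2^r\rfloor-1=\Theta(\ln n)$. Label $L2^r=(1-o(1))n$ of the coordinates by pairs $(i,u)\in[L]\times\mathbb F_2^r$. At least $2^r$ coordinates remain. Divide them into nearly equal blocks $B_0,\dots,B_d$, where $d=\lceil2\log_2n\rceil$. Each block has size $\Omega(n/\ln^2n)$.

Let $W\subset\mathbb F_2^L$ be the product of $\mathbb F_2$ with the set of centers of an optimal covering of $\mathbb F_2^{L-1}$. Then $|W|=(1+o(1))2^L/L$, and every point of $\mathbb F_2^L$ is at distance exactly one from some point of $W$. Define a surjective linear map $\psi:\mathbb F_2^n\to\mathbb F_2^r\times\mathbb F_2^L$ by sending the basis vector $(i,u)$ to $(u,e_i)$ and the basis vectors in the blocks to zero. Put

$$C_1=\psi^{-1}(\{0\}\times W),\qquad C_2=\{s:\ s\text{ has even weight on each of }B_1,\dots,B_d\},$$

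and $C=C_1\cup C_2$.

**Proof of (a).** The density of $C_1$ is $(1+o(1))/(L2^r)=(1+o(1))/n$, and that of $C_2$ is at most $n^{-2}$. If $\psi(y)=(u,v)$, choose $i$ with $v+e_i\in W$. Flipping the coordinate $(i,u)$ moves $y$ into $C_1$. So every point has a neighbor in $C_1$, which also gives $|C|\ge2^n/n$.

**Proof of (b).** Membership in $C$ depends on $r+L+d=O(\ln n)$ linear forms, so the Fourier support of the indicator lies in their span. A vector in this span vanishes on $B_0$ and is constant on each other block. For each $i$, its entry at $(i,u)$ is an affine function of $u$. A nonzero vector in the span therefore has at least $|B_0|$ zeros and at least $\min\{2^{r-1},|B_1|,\dots,|B_d|\}$ ones.

**Proof of (c).** For $g:X\to\mathbb R$ define

$$(Tg)_{s,j}=g(s^{(j)})-\frac1n\sum_{i=1}^ng(s^{(i)})\qquad(s\in C,\ 1\le j\le n).$$

The operator $T$ annihilates $1$ and $\chi_{[n]}$, and its values are arrays with zero sum for each $s$. On such arrays its adjoint, for the unnormalized inner products, is the map $\delta\mapsto\sum_{s,j}\delta_{s,j}\mathbf 1_{s^{(j)}}$. It suffices to prove

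$$\sum_xg(x)^2\le n^{O(\ln n)}\sum_{s,j}(Tg)_{s,j}^2\qquad\text{for }g\perp1,\chi_{[n]}. \tag{A.1}$$

Indeed, $T^*T$ is then invertible on this subspace, and $\delta=T(T^*T)^{-1}\mu$ has the required properties.

Let $y,y'$ be at distance two, and let $s,s'\in C_1$ be neighbors of $y,y'$ respectively. For each block $B_i$, $i\ge1$, on which $s$ has odd weight, flip one coordinate in $B_i$ and one in $B_0$. These steps of length two stay in $C_1$, and at most $d$ of them lead to $C_2$. Do the same for $s'$.

The two endpoints differ in at most $4d+4$ coordinates. An even number of these lie in each of $B_1,\dots,B_d$, and an even number lie elsewhere. So the endpoints are joined within $C_2$ by at most $2d+2$ steps of length two.

We now have a path of $O(d)$ points of $C$ from $s$ to $s'$, in which consecutive points have a common neighbor. Hence $g(y)-g(y')$ is a sum of $O(d)$ terms $\pm(Tg)_{z,j}$, each with $z$ within distance $O(d)$ of $y$. A given point $z$ can occur for only $n^{O(d)}$ pairs $y,y'$. By Cauchy–Schwarz,

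$$\sum_y\sum_{i<j}\big(g(y)-g(y+e_i+e_j)\big)^2\le n^{O(\ln n)}\sum_{s,j}(Tg)_{s,j}^2 .$$

The left side equals $2^n\sum_S4|S|(n-|S|)\hat g(S)^2$. This is at least $\sum_xg(x)^2$ when $\hat g(\emptyset)=\hat g([n])=0$, which proves (A.1). ■
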